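# Minimax Sample Complexity of System Identification and Representation Learning under Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free exploration of a low-rank MDP can be used to find a policy, to identify the transition kernels, or to recover the representation. We determine the minimax sample complexity of the last two goals up to logarithmic factors. Consider horizon $H$, rank $d$, $K$ actions, and a model class with log-cardinality $L$ per step and $\Lambda$ in total. System identification takes $\tilde\Theta(HdK(L/\epsilon^2+\Lambda/\epsilon))$ episodes. Selecting an accurate representation from the class takes $\tilde\Theta(\kappa C HdK\Lambda/\epsilon)$ episodes, where $\kappa$ and $C$ measure reward diversity and coverage. Both $1/\epsilon$ terms come from one new lower bound: visiting a given state a single time can take $\tilde\Omega(HdK\Lambda/p)$ episodes, even though some policy reaches it with probability $p$. The same number of episodes suffices to learn the trajectory law of every policy to squared Hellinger error $p$.

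## 1 Introduction

In reward-free reinforcement learning (RL), data are collected before the task is known (Jin et al., 2020). Low-rank MDPs (Agarwal et al., 2020) are a standard model for this problem when the features must also be learned. Cheng, Huang, Yang and Liang (2023) studied three goals in this model: finding an $\epsilon$-optimal policy, $\epsilon$-accurate system identification, and near-accurate representation learning. Their algorithm RAFFLE attains the first two with $\tilde O(H^3d^2K(d^2+K)L^2/\epsilon^2)$ episodes, and they reduce the third to the second. They proved a lower bound of $\Omega(HdK/\epsilon^2)$ for the first goal and asked how the first two goals are related.

Policy learning is now well understood. With known rewards and a separate choice of kernel at each step, Huang and Cheng (2026) obtained the rate $\tilde\Theta(H^2dKL/\epsilon^2)$, where returns are rescaled to $[0,1]$. For system identification, the model estimation algorithm of Chen, Mei and Bai (2022) gives $\tilde O(H^2dK\Lambda/\epsilon^2)$. We know of no matching lower bound for identification or for representation learning. This leaves three questions.

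- What is the optimal cost of system identification, and is it the same as that of planning?
- The reduction to identification makes representation learning cost order $1/\epsilon^2$. Is this necessary?
- How much of either cost is spent on merely reaching the relevant states?

### 1.1 Main Contributions

- **Lower bound for a first visit.** We construct low-rank MDPs in which reaching a known state once is as expensive, up to logarithms, as the worst-case cost of learning an entire model (Theorem 1).
- **Algorithm.** We estimate all trajectory laws to squared Hellinger error $\alpha$ in $O(HdK\Lambda\alpha^{-1}\log(2HdK/\alpha))$ episodes, for any finite class (Theorem 3). Taking the random action at a stopping time saves a factor of $H$.
- **System identification.** The minimax rate has two terms (Theorems 2 and 4). When $\Lambda=HL$, identification is about $H$ times cheaper than planning for $\epsilon\le 1/H$, and no cheaper for constant $\epsilon$.
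- **Representation learning.** The optimal dependence on $1/\epsilon$, on diversity and on coverage is linear (Theorem 5).

| Goal | Cheng et al. (2023) | Chen et al. (2022) | This paper (upper and lower) |
|---|---|---|---|
| Identification | $H^3d^2K(d^2+K)L^2/\epsilon^2$ | $H^2dK\Lambda/\epsilon^2$ | $HdK(L/\epsilon^2+\Lambda/\epsilon)$ |
| Representation | $\kappa^2C^2H^3d^2K(d^2+K)L^2/\epsilon^2$ | $\kappa^2C^2H^2dK\Lambda/\epsilon^2$ | $\kappa CHdK\Lambda/\epsilon$ |

Logarithmic factors are omitted. The two earlier representation bounds are obtained through Theorem 4 of Cheng et al. (2023).

## 2 Preliminaries and Problem Formulation

**Notation.** We write $\mathrm{TV}$ for total variation distance and $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{PQ}$. The quantity $\mathrm{Hel}$ is a Hilbert-space distance, and $\mathrm{TV}^2\le2\,\mathrm{Hel}^2$.

### 2.1 Episodic Low-rank MDPs

An episode is a trajectory $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ with $s_1$ fixed and $K$ available actions. Policies may be randomized and history-dependent. We write $\mathbb P_M^\pi$ and $\mathbb E_M^\pi$ for the trajectory law and expectation under model $M$ and policy $\pi$.

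**Definition 1 (Low-rank model).** A model $M=(\phi_h,\mu_h)_{h\in[H]}$ has transition densities $P^M_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ with factors in $\mathbb R^d$. They satisfy $\|\phi_h\|_2\le1$ and $\|\int\mu_hf\|_2\le\sqrt d$ for every $[0,1]$-valued $f$.

**Assumption 1 (Realizability).** The true model $M^\star$ lies in a known finite class $\mathcal M$.

Let $\mathcal M_h$ be the set of pairs $(\phi_h,\mu_h)$ that occur in $\mathcal M$. For $1\le L\le\Lambda\le HL$, we call $\mathcal M$ an *$(L,\Lambda)$-class* if
$$\log|\mathcal M_h|\le L\ \text{ for all }h,\qquad\log|\mathcal M|\le\Lambda .$$
This covers both conventions in the literature. A class of whole feature sequences has $\Lambda=L$, and an independent choice at every step has $\Lambda=HL$.

### 2.2 Learning Objectives

**Definition 2 (System identification; Agarwal et al., 2020).** Kernels $\hat P_1,\dots,\hat P_H$ are $\epsilon$-accurate if, for all $\pi$ and $h$,
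$$\mathbb E^\pi_{M^\star}\,\mathrm{TV}\big(\hat P_h(\cdot|s_h,a_h),P^\star_h(\cdot|s_h,a_h)\big)\le\epsilon .$$

The representation objective is defined in Section 6. As an intermediate objective we use
$$\Delta_\pi(M,M')=\mathrm{Hel}^2(\mathbb P^\pi_M,\mathbb P^\pi_{M'}),\qquad\Delta(M,M')=\sup_\pi\Delta_\pi(M,M').$$
We say that a class *requires* $N$ episodes if no algorithm with a smaller budget succeeds with probability $2/3$ on all of its members.

## 3 Lower Bounds on Sample Complexity

Set $\iota=\lceil\log_2(HdKL)\rceil$ and $\Lambda'=\min\{\Lambda,HL/\log_2d\}$, so that $\Lambda'\ge\Lambda/\log_2d$. All lower bounds assume
$$d\ge8,\qquad K\ge3,\qquad\min\{H,L\}\ge200\,\iota^2.\tag{1}$$
The proofs for this section are in Appendix C.

**Theorem 1 (First visit).** There is an absolute constant $c_0>0$ such that, under (1) and for every $p\in(0,1]$, some $(L/2,\Lambda/2)$-class and some fixed state $s^\dagger$ have the following properties.

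1. In every model, some policy visits $s^\dagger$ with probability at least $p/4$.
2. If the model is uniformly random, any algorithm using at most $c_0HdK\Lambda'/p$ episodes ever visits $s^\dagger$ with probability at most $1/10$.

All models in the class share the same $\mu$.

**Theorem 2 (System identification).** Under (1) and for $\epsilon\le1/12$, some $(L,\Lambda)$-class requires
$$\Omega\left(HdK\Big(\frac L{\epsilon^2}+\frac{\Lambda'}\epsilon\Big)\right)$$
episodes for $\epsilon$-accurate identification, even if arbitrary kernels may be output.

Theorem 1 has to defeat a learner that knows only part of the model, because a poor policy run many times may still produce one visit. The construction uses three ingredients for this purpose.

- **Doors hidden by parities.** A useful action looks like a fair coin until it has been tried about $L$ times. The cost of locating it is therefore multiplied by $L$.
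- **Doors that are rarely available.** A good policy must know about $\Lambda'/L$ useful doors at different steps. An episode can test only one of them.
- **Locks in series.** Partial knowledge loses a constant factor at each of logarithmically many locks. Later locks receive geometrically fewer episodes, so they can be made smaller, and the repetition costs only a constant.

## 4 The Algorithm

**Summary of the design.** RAFFLE takes its uniform actions at steps fixed before the episode. When the candidate models disagree at only one unknown step, most such episodes reveal little. We instead use policies that switch to uniform actions at the first state where the disagreement among candidates exceeds a threshold. These policies make (2) below feasible with $\Gamma=\tilde O(HdK)$.

The outer loop of Phase I is the model estimation scheme of Chen et al. (2022), with a squared Hellinger objective. Phase II is a per-step form of optimistic maximum likelihood (Liu et al., 2023).

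**Algorithm 1.** Given $\alpha,\delta\in(0,1)$, set
$$J=\lceil\log_2(3456HdK/\alpha)\rceil,\quad\Gamma=3456(J+1)HdK,\quad N=\lceil8\Gamma(\Lambda+\log(1/\delta))/\alpha\rceil .$$

*Phase I: exploration.* Let $\rho_1$ be uniform on $\mathcal M$. For $t=1,\dots,N$:

1. Choose a distribution $\Pi_t$ over policies such that, for every $M'\in\mathcal M$,
$$\mathbb E_{M\sim\rho_t}\Delta(M,M')\le\Gamma\,\mathbb E_{\pi\sim\Pi_t}\mathbb E_{M\sim\rho_t}\Delta_\pi(M,M')+\alpha/8.\tag{2}$$
2. Run $\pi\sim\Pi_t$ and set $\rho_{t+1}(M)\propto\rho_t(M)\prod_hP^M_h(s_{h+1}|s_h,a_h)^{1/2}$.

Return a minimizer $\hat M$ of $\sum_t\mathbb E_{M\sim\rho_t}\Delta(M,\cdot)$ over $\mathcal M$.

*Phase II: refinement, used only for identification.* Run Phase I with $\alpha=\epsilon/32$, and put $\beta=L+\log(H/\delta)$. For each $h$, start with no data and repeat:

1. Let $\mathcal V$ be the kernels from $\mathcal M_h$ whose log-likelihood is within $2\beta$ of the maximum.
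2. Maximize $\mathbb E^\pi_{\hat M}\mathrm{TV}(P(\cdot|s_h,a_h),P'(\cdot|s_h,a_h))$ over $\pi$ and $P,P'\in\mathcal V$.
3. If the maximum is at most $3\epsilon/8$, output any $\hat P_h\in\mathcal V$. Otherwise follow the maximizing $\pi$ to $s_h$, take a uniform action, and record the transition.

## 5 Upper Bounds on Sample Complexity

The proofs are in Appendices A and B. Condition (1) is not needed here.

**Theorem 3 (All trajectory laws).** Phase I is well defined. With probability at least $1-\delta$ it returns $\hat M$ with $\Delta(\hat M,M^\star)\le\alpha$, using
$$O\left(\frac{HdK(\Lambda+\log(1/\delta))}{\alpha}\log\frac{2HdK}\alpha\right)\text{ episodes.}$$

This shows that Theorem 1 is tight up to logarithms. If a state is reachable with probability $p$, take $\alpha=p/32$. By two applications of Lemma 1(a), the policy most likely to reach the state in $\hat M$ reaches it in $M^\star$ with probability at least $p/8$.

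**Theorem 4 (System identification).** With probability at least $1-2\delta$, Algorithm 1 outputs $\epsilon$-accurate kernels within
$$O\left(HdK\Big(\frac{L+\log(H/\delta)}{\epsilon^2}+\frac{\Lambda+\log(1/\delta)}\epsilon\Big)\log\frac{2HdK\beta}\epsilon\right)\text{ episodes.}$$

**Identification versus planning.** Let $\Lambda=HL$. Up to logarithms, the optimal identification error after $N$ episodes is
$$\sqrt{HdKL/N}+H^2dKL/N,$$
whenever this quantity is below a small constant. The square-root term dominates only after about $H^3dKL$ episodes, and no algorithm avoids this initial period.

For returns in $[0,1]$, Theorem 3 with $\alpha=\epsilon^2/8$ gives $\epsilon$-optimal policies from $\tilde O(H^2dKL/\epsilon^2)$ episodes. Huang and Cheng (2026, Theorem 10) show that this is necessary for $\epsilon\le1/H$, within their parameter range. There, identification is cheaper than planning by a factor $\tilde\Theta(H)$. For constant $\epsilon$, Theorem 2 shows that the advantage disappears. This answers the question of Cheng et al. (2023) at the level of minimax rates in these two regimes.

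## 6 Near-Accurate Representation Learning

Fix distributions $q_h$ on state-action pairs for $h<H$. We measure the error of a representation $\tilde\phi$ by
$$\mathrm{err}(\tilde\phi)=\max_{h<H}\ \min_{A\in\mathbb R^{d\times d}}\mathbb E_{q_h}\|\phi^\star_h-A\tilde\phi_h\|_2^2 .$$
The inner minimum is $\|D_{q_h}(\tilde\phi_h,\phi_h^\star)^{1/2}\|_F^2$ for the divergence $D_q$ of Du et al. (2021). It is the quantity bounded in the proof of Theorem 4 of Cheng et al. (2023). Their statement lists the two arguments in the opposite order, which Appendix D also covers. We use the two conditions on which their proof rests.

**Assumption 2 (Coverage).** For some policy $\pi^0$ and every $h<H$, $q_h$ is at most $C$ times the law of $(s_h,a_h)$ under $\mathbb P^{\pi^0}_{M^\star}$.

**Assumption 3 (Diversity).** For every $h<H$ there are $[0,1]$-valued functions $V^1,\dots,V^T$ of the next state such that the vectors $w^t=\int\mu_h^\star V^t$ satisfy $\frac1T\sum_tw^t(w^t)^\top\succeq I/\kappa$.

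In their notation, $C=C_{\min}$ is derived from reachability, $\kappa=d/C_D$, and the $V^t$ are value functions of chosen rewards.

**Theorem 5 (Representation learning).**

(a) Under Assumptions 1–3, the features of $\hat M$ satisfy $\mathrm{err}(\hat\phi)\le8\kappa C\alpha$ with probability at least $1-\delta$. Hence $\tilde O(\kappa CHdK\Lambda/\epsilon)$ episodes suffice for error $\epsilon$.

(b) Assume (1), $\kappa\ge8$, $C\ge2$ and $\epsilon\le1/128$. There are an $(L,\Lambda)$-class and known $q_h,V^t$ such that every member satisfies Assumptions 2 and 3, and selecting features from the class with error at most $\epsilon$ requires $\Omega(\kappa CHdK\Lambda'/\epsilon)$ episodes.

(c) Under the conditions of (b), some such class requires $\Omega(CHdK\Lambda'/\epsilon)$ episodes even if arbitrary maps into $\mathbb R^d$ may be output.

Part (a) needs no regression step and no knowledge of $q_h$ or $V^t$. Part (b) applies to learners that choose from the class, as RepLearn of Cheng et al. (2023) does. In its hard instance, the step at which the learner fails has only two candidate representations.

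## 7 Related Work

**Low-rank MDPs.** FLAMBE (Agarwal et al., 2020), REP-UCB (Uehara et al., 2022) and RAFFLE give polynomial guarantees with a maximum likelihood oracle. The closest recent work is Huang and Cheng (2026). Their objective is known-reward policy learning, but their analysis controls trajectory Hellinger distance and appears to give the case $\Lambda=HL$ of Theorem 3 up to logarithms. We claim no novelty for that case. They also use the zonotope volume argument that appears in Appendix B.

**Model estimation.** Chen et al. (2022) extend the decision-estimation framework of Foster et al. (2021) to all-policy model estimation. The bound quoted from them is their Corollary I.26. Our addition to this framework is Proposition 1, which is linear in the squared distance and has a single factor of $H$.

**Lower bounds.** Trees and waiting actions are used by Domingues et al. (2021) and Cheng et al. (2023). Huang and Cheng (2026) let the agent wait for a favorable random state while allowing one informative transition per episode, and our second ingredient is the same device. Those bounds concern finding a near-optimal policy. The $L/\epsilon^2$ term of Theorem 2 is proved in a similar spirit. Theorem 1 additionally shows that the learner never sees the target at all.

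## 8 Conclusions

We determined the sample complexity of system identification, and of selecting a representation from a given class, up to logarithmic factors. The cost of a first visit accounts for the representation rate and for one of the two terms in the identification rate. Our algorithm is not computationally efficient, and we do not know whether a maximum likelihood oracle suffices for all $(L,\Lambda)$. The optimal dependence on $\kappa$ for features outside the class also remains open.

## Appendix A. Proof of Theorem 3

**Proof outline.** We first show that, for any distribution over models, one policy exposes a $1/\tilde O(HdK)$ fraction of their average disagreement. The minimax theorem then gives (2), and an exponential-weights bound finishes the proof.

Write $g_h^{M,M'}(s,a)=\mathrm{Hel}^2(P_h^M(\cdot|s,a),P_h^{M'}(\cdot|s,a))$, and let $\bar g_h^{M,M'}(s)$ be its average over actions. We use the Hellinger inequalities of Lemma 1 in Appendix E.

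### A.1 Exploration at a Stopping Time

**Proposition 1.** For every distribution $\xi$ on $\mathcal M$ and every integer $J\ge1$, some policy $\pi$ satisfies
$$\mathbb E_{\xi\otimes\xi}\Delta\le108HdK\big(2^{-J}+16(J+1)\,\mathbb E_{\xi\otimes\xi}\Delta_\pi\big).$$

*Proof.* For a pair $z=(M,M')$, let $\pi_z$ attain $\Delta(z)$. Such a policy exists because the minimum of $1-\Delta_\pi$ is given by the recursion $b_{H+1}=1$, $b_h(s)=\min_a\int\sqrt{P^M_hP^{M'}_h}\,b_{h+1}$.

Below, pairs are drawn from $\xi\otimes\xi$ and $M''$ from $\xi$. Define the disagreement $u_h(s)=\mathbb E_z\bar g^z_h(s)\in[0,1]$. For $j\in[J]$, let $\tau_j$ be the first step with $u_h(s_h)\ge2^{-j}$. Let $\pi_z^j$ follow $\pi_z$ before $\tau_j$ and act uniformly from $\tau_j$ on. Put $\pi^0_z=\pi_z$.

Fix $M_0\in\mathcal M$ and define
$$I_0(\pi)=\mathbb E_{M''}\Delta_\pi(M_0,M''),\qquad S_0(z)=2^{-J}+16\sum_{j=0}^JI_0(\pi_z^j).$$

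**Step 1: the stopping rules compete with every fixed step.** The triangle inequality gives $u_h\le4\,\mathbb E_{M''}\bar g_h^{M_0,M''}$. The action at $\tau_j$ is uniform, so Lemma 1(b) yields
$$2^{-j}\,\mathbb P^{\pi_z}_{M_0}(\tau_j\le H)\le\mathbb E^{\pi_z^j}_{M_0}\big[u_{\tau_j}(s_{\tau_j})\mathbf 1\{\tau_j\le H\}\big]\le16I_0(\pi_z^j).$$
Every $u\in[0,1]$ satisfies $u\le2^{-J}+\sum_{j=1}^J2^{-j}\mathbf 1\{u\ge2^{-j}\}$. Therefore
$$\mathbb E_{M_0}^{\pi_z}u_h(s_h)\le S_0(z)\quad\text{for every }h.\tag{3}$$

**Step 2: decomposition over steps.** For $z=(M,M')$, let $F_h^z=\mathbb E_{M''}[\bar g_h^{M,M''}+\bar g_h^{M',M''}]$. Then $\mathbb E_zF^z_h=2u_h$. Define
$$A_h(z,z')=\mathbb E_{M_0}^{\pi_z}F_h^{z'}(s_h).$$
Lemma 1(c) followed by Lemma 1(a) gives, for any $\pi$,
$$\Delta_\pi(M,M'')\le24\,\mathbb E^\pi_{M_0}\sum_hg_h^{M,M''}(s_h,a_h)+48\Delta_\pi(M_0,M'').$$
Apply this to both terms of $\Delta(z)\le2\Delta_{\pi_z}(M,M'')+2\Delta_{\pi_z}(M',M'')$. Averaging over $M''$ and using $g\le K\bar g$ gives
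$$\Delta(z)\le48K\sum_hA_h(z,z)+12S_0(z).\tag{4}$$

**Step 3: a trace bound.** The matrix $A_1$ has rank at most one. For $h\ge2$, the factors of $M_0$ give
$$A_h(z,z')=\Big\langle\mathbb E_{M_0}^{\pi_z}\phi_{h-1},\int\mu_{h-1}F^{z'}_h\Big\rangle,$$
so $A_h$ has rank at most $d$. Consider the matrix with entries
$$\frac{A_h(z,z')\,(\xi\otimes\xi)(z')}{2S_0(z)}.$$
It is nonnegative, has rank at most $d$, and has row sums at most one by (3). It thus has at most $d$ nonzero eigenvalues, each of modulus at most one. Its trace is at most $d$, which means $\mathbb E_z[A_h(z,z)/S_0(z)]\le2d$. Together with (4),
$$\mathbb E_z[\Delta(z)/S_0(z)]\le96HdK+12\le108HdK.$$

**Step 4: averaging.** Draw $M_0\sim\xi$. By Jensen's inequality, $\mathbb E_z[\Delta(z)/\mathbb E_{M_0}S_0(z)]\le108HdK$. Let $\pi$ maximize $\mathbb E_{\xi\otimes\xi}\Delta_\pi$ among the finitely many policies $\pi^j_z$. Then $\mathbb E_{M_0}S_0(z)\le2^{-J}+16(J+1)\mathbb E_{\xi\otimes\xi}\Delta_\pi$ for all $z$, and the claim follows. ∎

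### A.2 Feasibility and Estimation

Fix $\rho=\rho_t$. For any distribution $\nu$ on $\mathcal M$, put $\xi=(\rho+\nu)/2$. Then $\mathbb E_{\rho\otimes\nu}\Delta\le2\mathbb E_{\xi\otimes\xi}\Delta$. Since $\Delta_\pi$ is a squared Hilbert-space distance,
$$\mathbb E_{\rho\otimes\rho}\Delta_\pi+\mathbb E_{\nu\otimes\nu}\Delta_\pi\le2\mathbb E_{\rho\otimes\nu}\Delta_\pi,$$
and hence $\mathbb E_{\xi\otimes\xi}\Delta_\pi\le\mathbb E_{\rho\otimes\nu}\Delta_\pi$. Proposition 1 therefore gives a policy with $\mathbb E_{\rho\otimes\nu}[\Delta-\Gamma\Delta_\pi]\le\alpha/16$.

Apply the minimax theorem to the closed convex hull of the bounded vectors
$$\big(\mathbb E_{M\sim\rho}[\Delta(M,M')-\Gamma\Delta_\pi(M,M')]\big)_{M'\in\mathcal M},$$
indexed by $\pi$. The hull contains a vector whose coordinates are all at most $\alpha/16$. So some finite mixture of policies satisfies (2).

Let $\ell_t(M)$ be the likelihood of episode $t$, and set
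$$Z_t=\mathbb E_{M\sim\rho_t}\sqrt{\ell_t(M)/\ell_t(M^\star)},\qquad e_t=\mathbb E_{\pi\sim\Pi_t}\mathbb E_{M\sim\rho_t}\Delta_\pi(M,M^\star).$$
Given the past, $Z_t$ has mean $1-e_t$. Thus $\prod_tZ_t\exp(e_t)$ has mean at most one. The update rule telescopes to give $\prod_tZ_t\ge1/|\mathcal M|$. By Markov's inequality, $\sum_te_t\le\Lambda+\log(1/\delta)$ with probability at least $1-\delta$.

On this event, (2) gives $\frac1N\sum_t\mathbb E_{M\sim\rho_t}\Delta(M,M^\star)\le\alpha/4$. The minimizer $\hat M$ satisfies the same bound. Since $\sqrt\Delta$ obeys the triangle inequality, $\Delta(\hat M,M^\star)\le\alpha$. ∎

## Appendix B. Proof of Theorem 4

Condition on $\Delta(\hat M,M^\star)\le\epsilon/32$ and fix $h$. Let $(\pi_t,P_t,P'_t)$ be the maximizer in round $t$.

**Confidence sets.** Let $\mathcal L_t$ be the log-likelihood after $t$ rounds. Let $e_i(P)$ be the expected squared Hellinger distance between $P$ and $P^\star_h$ under the sampling distribution of round $i$. For each $P$, the exponential of
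$$\tfrac12\big(\mathcal L_t(P)-\mathcal L_t(P_h^\star)\big)+\sum_{i\le t}e_i(P)$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability $1-\delta$ this expression is at most $\beta$ for all $h,P,t$. On this event, $P_h^\star$ always belongs to $\mathcal V$, and every $P\in\mathcal V$ in round $t$ has $\sum_{i<t}e_i(P)\le2\beta$.

**Accuracy.** At termination, Lemma 1(a) bounds the true error under any policy by $2(3\epsilon/8)+\epsilon/8\le\epsilon$.

**Number of rounds.** Let $f_t(s)$ be the action average of $\mathrm{Hel}^2(P_t(\cdot|s,a),P'_t(\cdot|s,a))$. We can write $\mathbb E_{M^\star}^{\pi_i}f_t(s_h)=\langle x_i,y_t\rangle\ge0$ with $\|x_i\|\le1$ and $\|y_t\|\le\sqrt d$. For $h\ge2$, take $x_i=\mathbb E^{\pi_i}_{M^\star}\phi^\star_{h-1}$ and $y_t=\int\mu^\star_{h-1}f_t$. For $h=1$, one coordinate suffices.

If round $t$ does not terminate, Lemma 1(a) gives $\mathbb E^{\pi_t}_{M^\star}\mathrm{TV}(P_t,P'_t)>\epsilon/8$. Combining this with $\mathrm{TV}^2\le 2\,\mathrm{Hel}^2$ and the confidence bound,
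$$\langle x_t,y_t\rangle\ge\frac{\epsilon^2}{128K},\qquad\sum_{i<t}\langle x_i,y_t\rangle\le8\beta.$$
Let $\mathcal Z_t=d^{-1/2}\mathbb B+\sum_{i<t}[-x_i,x_i]$, where $\mathbb B$ is the unit ball. On $\mathcal Z_t$ we have $|\langle\cdot,y_t\rangle|\le9\beta$. Every chord parallel to $x_t$ therefore has length at most $18\beta\|x_t\|/\langle x_t,y_t\rangle$. Adding $[-x_t,x_t]$ lengthens each chord by $2\|x_t\|$. By Fubini's theorem, $n$ nonterminating rounds imply
$$\Big(1+\frac{\epsilon^2}{1152K\beta}\Big)^n\le\frac{\mathrm{vol}\,\mathcal Z_{n+1}}{\mathrm{vol}\,\mathcal Z_1}\le(1+n\sqrt d)^d.$$
Hence $n=O(dK\beta\epsilon^{-2}\log(2dK\beta/\epsilon))$. Summing over $h$ and adding Phase I proves the theorem. Capping each loop at this bound makes the budget deterministic. ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1 Step 1: Construction of Hard MDP Instances

**States and features.** Each step has its own states. A state at step $h\ge2$ consists of one of $d$ *positions* and a *label*. The label is drawn afresh, uniformly from a finite set depending only on $h$. Labels are trivial unless specified.

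The $z$-th coordinate of $\mu_h$ is the uniform distribution on the next states with position $z$. The vector $\phi_h(s,a)$ is the law of the next position. Thus Definition 1 holds.

**Segments.** Put $D=\lfloor\log_2d\rfloor-1$ and $K'=\lfloor(K-1)/2\rfloor$, so that $d/4<2^D\le d/2$ and $K'\ge K/4$. A segment with parameters $(w,m,n)$ occupies $D+w$ steps.

- In the first $D$ steps, the agent descends a binary tree and selects one of $2^D$ *lanes*.
- In each of the next $w$ steps, the label is $(v,x)\in[m]\times\mathbb F_2^n$. We call $v$ the *color*.
- In a lane, $2K'$ of the actions are *trials* $(k,b)\in[K']\times\mathbb F_2$. The other actions *walk* along the lane and, at its end, to the root of the next segment.
- A trial tests the *door* given by the current step, lane, color and $k$. There are $B=w2^DmK'$ doors.
- One door is *special* and has a *key* $\theta\in\mathbb F_2^n$. A trial there succeeds exactly when $b=\langle\theta,x\rangle$. A trial at any other door succeeds with probability $1/2$.

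**Locks.** Set $R=6\iota$ and $y=\Lambda'/(16L)$. For $r\in[R]$, lock $r$ consists of $G_r$ consecutive segments with parameters $(w_r,m_r,n_r)$, where
$$m_r=1+\Big\lfloor\frac y{r^3}\Big\rfloor,\qquad G_r=1+r(m_r-1),$$
$$w_r=\Big\lceil\frac H{16(1+y)r^2}\Big\rceil,\qquad\ell_r=\Big\lceil\frac L{16r^2}\Big\rceil,\qquad n_r=\ell_r+3\iota .$$
Write $B_r$ for the number of doors in each of these segments.

After a successful trial, the agent stays in a waiting position until the lock ends, and then enters the next lock. After a failed trial, or after walking out of the lock's last segment, the agent *falls*. In particular, an episode makes at most one trial in each lock.

From $s_1$, every action enters lock 1 with probability $p$ and falls otherwise. An agent that passes lock $R$ waits until step $H-1$, where its position is $s^\dagger$.

At each step from $2$ to $H-1$, the positions that cannot be occupied without falling are *sinks*. There are at least $d-2^D-1\ge3$ of them, and we divide them into nonempty groups $U_0,U_1,U_2$. Falling means moving to a uniform member of a uniformly chosen group. From a sink, every action falls again.

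The labels and kernels at steps $H-1$ and $H$ play no role in Theorem 1. They may be chosen in any way that is independent of the doors and keys. The class consists of all choices of a special door and a key for every segment.

**Size of the construction.** We have $G_r\le1+y/r^2$. Hence $\sum_rG_r\le R+2y$ and $\sum_rG_r/r^2\le2(1+y)$. Also $y(D+1)\le H/16$. By (1), the number of steps used by the locks is
$$\sum_rG_r(D+w_r)\le(R+2y)(D+1)+H/8\le6\iota^2+H/4\le H/2.$$
Since $B_r\le H^2dK\le2^{2\iota}$, the door and key of a segment take at most $L/(16r^2)+6\iota\le L/2$ bits. Each step depends on at most one segment. The total number of bits is at most
$$(1+y)L/8+6\iota(R+2y)\le\Lambda/2.$$
So we have an $(L/2,\Lambda/2)$-class. Finally, $m_r\ge(1+y)/(2r^3)$ gives
$$m_r\ell_rB_r=m_r^2w_r\ell_r2^DK'\ge\frac{HdK\Lambda'}{2^{18}r^{10}}.\tag{5}$$

### C.2 Step 2: Analysis of Hard MDP Instances

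*Proof of Theorem 1.*

**An informed policy reaches the target.** In each segment, enter the special lane. Try the special door with the correct bit if its color appears at its step, and otherwise walk. This policy fails lock $r$ with probability $(1-1/m_r)^{G_r}$. That probability is zero if $m_r=1$. Otherwise it is at most $2^{-r}$, because $(1-1/m)^{m-1}\le1/2$ for $m\ge2$. Since $\prod_r(1-2^{-r})>1/4$, the first claim follows.

**An idealized process.** Draw all doors and keys independently and uniformly, and fix an algorithm with $N$ episodes. Call a door in lock $r$ *heavy* once it has been tried $\ell_r$ times. Call a segment *open* once its special door is heavy.

In the idealized process, the first $\ell_r$ trials at a special door are independent fair coins. When the segment opens, its key is drawn uniformly among the solutions of the linear equations imposed by those trials, or arbitrarily if there are none. Later trials use this key.

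In the real process, given the special doors and the past, each key is uniform among the solutions of its equations so far. A trial whose vector $x$ is outside the span of the vectors previously tried at that door is therefore a fair coin. So the two processes can be coupled to agree unless the following happens: in an episode that enters lock 1, the vector at the special step of an unopened segment lies in this span. For each episode and segment this has probability at most $p2^{\ell_r-n_r}$. The coupling thus fails with probability at most
$$NpH2^{-3\iota}.\tag{6}$$

We now work in the idealized process. Call lock $r$ *broken* if more than $m_r/2$ of its segments are open. Halt the process at the end of the first episode in which a lock breaks. Let $N_r$ count the episodes of this halted process that reach lock $r$.

**Unbroken locks lose a constant fraction of episodes.** When an episode reaches lock $r$, at most $m_r/2$ of its segments are open. The probability that any of them shows the special color at the special step is at most $1/2$. Every trial other than one at the special door of an open segment is a fair coin. Conditional on the past, the episode therefore passes with probability at most $3/4$. It follows that
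$$\mathbb EN_r\le Np(3/4)^{r-1},\qquad\mathbb P(\text{the halted process visits }s^\dagger)\le Np(3/4)^R.\tag{7}$$

**Locks are unlikely to break.** Fix a segment of lock $r$, and let $X$ be its final number of heavy doors. Consider a history, including the opening times of all segments, in which this segment is unopened. Its likelihood is the same for every location of the special door among the doors that are not heavy.

So if the first $k-1$ heavy doors were not special, the $k$-th is special with conditional probability $1/(B_r-k+1)$. Consequently,
$$\mathbb P(\text{the segment opens})\le\frac2{B_r}\sum_{k\le B_r/2}\mathbb P(X\ge k)+\mathbb P(X>B_r/2)\le\frac{4\,\mathbb EX}{B_r}.$$
Lock $r$ has at most $N_r/\ell_r$ heavy doors in total. Summing over its segments and applying Markov's inequality gives
$$\mathbb P(\text{lock }r\text{ breaks})\le\frac{8\,\mathbb EN_r}{m_r\ell_rB_r}.\tag{8}$$

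**Conclusion.** By (5)–(8), the real process visits $s^\dagger$ with probability at most
$$NpH2^{-3\iota}+Np(3/4)^{6\iota}+\frac{2^{21}Np}{HdK\Lambda'}\sum_{r\ge1}r^{10}(3/4)^{r-1}.$$
Suppose $Np\le c_0HdK\Lambda'$. Then $Np\le c_02^{2\iota}$, so each of the first two terms is at most $c_0$. The series converges, so a sufficiently small absolute $c_0$ makes the total at most $1/10$. ∎

### C.3 Hiding One Bit at the Target

Name the positions at step $H$ as $0,\dots,d-1$, with point masses $\delta_z$ and basis vectors $\mathbf e_z$. Fix $\gamma\in(0,1]$. For $\sigma\in\{1,2\}$ and $\bar\sigma=3-\sigma$, define the factors at step $H-1$ as follows.

Coordinate $\bar\sigma$ of $\mu^\sigma$ is $(1-\gamma)\delta_0+\gamma\delta_{\bar\sigma}$, and every other coordinate $z$ is $\delta_z$. For all actions,
$$\phi^\sigma=\begin{cases}\mathbf e_0&\text{on }U_0,\\ \mathbf e_{\bar\sigma}&\text{on }U_{\bar\sigma},\\(1-\gamma)\mathbf e_0+\gamma\mathbf e_\sigma&\text{on }U_\sigma,\\ \mathbf e_\sigma&\text{at }s^\dagger.\end{cases}\tag{9}$$
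For both values of $\sigma$, the kernel sends $U_i$ to $(1-\gamma)\delta_0+\gamma\delta_i$. At $s^\dagger$ it equals $\delta_\sigma$. Adding the bit $\sigma$ gives an $(L,\Lambda)$-class in which the data carry no information about $\sigma$ until $s^\dagger$ is visited.

Suppose that, for fixed doors and keys, no output is correct for both values of $\sigma$. By Theorem 1, an algorithm with at most $c_0HdK\Lambda'/p$ episodes then has average success probability at most $1/10+1/2<2/3$.

### C.4 Proof of Theorem 2

It suffices to prove each term separately.

**The term $HdK\Lambda'/\epsilon$.** Use C.3 with $\gamma=1$ and $p=12\epsilon$. The informed policy reaches $s^\dagger$ with probability at least $3\epsilon$, and the two kernels there are at total variation distance one. No estimate is $\epsilon$-accurate for both.

**The term $HdKL/\epsilon^2$.** Use a single segment rooted at $s_1$, with $w=\lfloor H/2\rfloor$, $m=1$ and $n=\lfloor L/2\rfloor$. It has $B\ge HdK/48$ doors. Success leads to one absorbing position, and failure or walking out leads to another.

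Put $\eta=3\epsilon$ and $\chi_\theta(x)=(-1)^{\langle\theta,x\rangle}$. Change the success probability at the special door to $1/2+\eta\chi_\theta(x)$, regardless of $b$. The class has $B2^n\le e^L$ members.

Let $k=\lfloor n/(16\eta^2)\rfloor$, and suppose $N\le Bk/10$. Let $\mathbb P_0$ be the law of the interaction when no door is special. Some door is tried at most $k/10$ times in expectation under $\mathbb P_0$. Fix that door. The event $F$ that it is tried at most $k$ times has $\mathbb P_0(F)\ge0.9$.

Let $E_\theta$ be the event that the output is accurate for the model with this special door and key $\theta$. Under a policy that always tries the door, distinct keys give expected total variation distance $\eta>2\epsilon$. So the events $E_\theta$ are disjoint.

Let $\mathbb Q_\theta$ be the law in which the door uses key $\theta$ for its first $k$ trials and is ordinary afterwards. On $F$, it agrees with the true law. Let $Z_{\theta,t}$ be its likelihood ratio to $\mathbb P_0$ after $t$ episodes. Each of those trials multiplies the ratio by $1\pm2\eta\chi_\theta(x)$, with a fair sign under $\mathbb P_0$. Hence
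$$\mathbb E_0Z_{\theta,t}^2\le(1+4\eta^2)^k\le e^{n/4}\le2^{n/2}.$$

Let $\bar Z_t$ and $\bar{\mathbb Q}$ be the averages over $\theta$. The label $x_t$ at the door's step is uniform and independent of earlier episodes. By orthogonality of the characters,
$$\mathbb E_0(\bar Z_t-\bar Z_{t-1})^2\le4\eta^2\,\mathbb E_0\Big(2^{-n}\sum_\theta Z_{\theta,t-1}\chi_\theta(x_t)\Big)^2\le4\eta^22^{-n/2}.$$
Summing these martingale increments and using (1),
$$\mathbb E_0(\bar Z_N-1)^2\le Bn2^{-n/2}\le2^{\iota-n/2}\le0.01.$$
Thus $\bar{\mathbb Q}(F^c)\le0.2$. By Cauchy–Schwarz and disjointness,
$$2^{-n}\sum_\theta\mathbb Q_\theta(E_\theta)\le2^{-n}\sum_\theta\sqrt{2^{n/2}\,\mathbb P_0(E_\theta)}\le2^{-n/4}\le0.1.$$
The average success probability is at most $0.3$. So the class requires more than $Bk/10=\Omega(HdKL/\epsilon^2)$ episodes. ∎

## Appendix D. Proof of Theorem 5

**Part (a).** Suppose $\Delta(\hat M,M^\star)\le\alpha$ and fix $h<H$. Lemma 1(b) with $\tau=h$ and Assumption 2 give
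$$\mathbb E_{q_h}\mathrm{TV}^2(\hat P_h,P_h^\star)\le8C\alpha.$$
Let $W$ and $\hat W$ have columns $\int\mu^\star_hV^t$ and $\int\hat\mu_hV^t$. At each state-action pair, every coordinate of $W^\top\phi_h^\star-\hat W^\top\hat\phi_h$ is at most $\mathrm{TV}(\hat P_h,P^\star_h)$ in absolute value. Assumption 3 gives $\|(WW^\top)^{-1}W\|_{\mathrm{op}}^2\le\kappa/T$. With $A=(WW^\top)^{-1}W\hat W^\top$, we obtain
$$\|\phi_h^\star-A\hat\phi_h\|_2^2\le\kappa\,\mathrm{TV}^2(\hat P_h,P^\star_h).$$
Taking expectations proves (a).

**Part (b).** Use C.3 with
$$\gamma^2=8/\kappa,\qquad\lambda=4\gamma^2\epsilon,\qquad p=8\lambda/C=256\epsilon/(\kappa C).$$
Both $\lambda$ and $p$ are at most $1/8$.

*Coverage.* Under uniform actions, every trial succeeds with probability $1/2$. So for $h<H$, the resulting law $o_h$ of $(s_h,a_h)$ is the same in all models. Let $o^\dagger$ be uniform on the state-action pairs at the target. Set
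$$q_h=o_h\quad(h<H-1),\qquad q_{H-1}=(1-\lambda)o_{H-1}+\lambda o^\dagger.$$
Let $\pi^0$ be an equal mixture of the uniform policy and the informed policy, the latter acting uniformly at the target. Its occupancy is at least $o_h/2$ for every $h<H$, and at least $o_{H-1}/2+(p/8)o^\dagger$ at step $H-1$. Thus Assumption 2 holds. Moreover, $q_{H-1}(U_i)\ge(1-\lambda)(1-p)/3\ge1/4$.

*Diversity.* Let the $V^t$ be the indicators of all $2^d$ sets of positions. They are the value functions of rewards paid only at step $h+1$. For $h<H-1$, the matrix in Assumption 3 is $(I+\mathbf 1\mathbf 1^\top)/4$.

At $h=H-1$, it is $Y(I+\mathbf 1\mathbf 1^\top)Y^\top/4$, where $Y$ is the identity with row $\bar\sigma$ replaced by $(1-\gamma)\mathbf e_0+\gamma\mathbf e_{\bar\sigma}$. Inverting the $2\times2$ block gives $\|Y^{-1}\|_{\mathrm{op}}^2\le2/\gamma^2$. The matrix is therefore at least $\gamma^2I/8=I/\kappa$.

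*Separation.* Suppose the truth is $\phi^{\bar\sigma}$ and the output is $\phi^\sigma$. By (9), coordinate $\sigma$ of the truth is $\mathbf 1_{U_\sigma}$. Every linear function $f$ of the output is constant on each group and satisfies
$$f(U_\sigma)=(1-\gamma)f(U_0)+\gamma f(s^\dagger).$$
The residual $\varrho=\mathbf 1_{U_\sigma}-f$ therefore satisfies $\varrho(U_\sigma)-(1-\gamma)\varrho(U_0)-\gamma\varrho(s^\dagger)=1$. By Cauchy–Schwarz,
$$\mathbb E_{q_{H-1}}\varrho^2\ge\frac1{8+\gamma^2/\lambda}=\frac{4\epsilon}{1+32\epsilon}>\epsilon.$$
The learner must thus determine $\sigma$. By C.3, this requires $c_0HdK\Lambda'/p=\Omega(\kappa CHdK\Lambda'/\epsilon)$ episodes.

**Part (c).** Replace C.3 by the following step. Give step $H-1$ labels $x\in\mathbb F_2^n$, where $8d\le2^n<16d$. Let the coordinates of $\mu_{H-1}$ be the point masses. For $\sigma\in\mathbb F_2^n$, let $\phi^\sigma=\mathbf e_0$ on sinks. At $(s^\dagger,x)$, let $\phi^\sigma$ be $\mathbf e_1$ or $\mathbf e_2$ according as $\langle\sigma,x\rangle$ is $0$ or $1$. This is an $(L,\Lambda)$-class. Take $\lambda=4\epsilon$, $p=8\lambda/C$, and $q_h,V^t$ as above. Both assumptions hold as before.

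The functions $f_\sigma=\phi^\sigma_1-\phi^\sigma_2$ are orthogonal in $L^2(q_{H-1})$, with common squared norm $q^\dagger\ge\lambda$. Let $\mathsf P$ project onto the span of the $d$ output coordinates. The error for $\sigma$ is at least $\frac12\|f_\sigma-\mathsf Pf_\sigma\|^2$, so error at most $\epsilon$ forces $\|\mathsf Pf_\sigma\|^2\ge q^\dagger/2$.

Since $\sum_\sigma\|\mathsf Pf_\sigma\|^2\le dq^\dagger$, any output is correct for at most $2d$ values of $\sigma$. By Theorem 1, at most $c_0HdK\Lambda'/p$ episodes give average success probability at most $1/10+1/4$. ∎

**The opposite order of arguments.** The separation in (b) holds in both directions, so (b) also applies to $D_{q_h}(\phi_h^\star,\tilde\phi_h)$. For (a), a learner that knows $\kappa$ can first discard all models that violate Assumption 3. The same proof, with $\hat\phi$ and $\phi^\star$ exchanged, then bounds both orders.

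## Appendix E. Auxiliary Lemma

Parts (a) and (b) below are standard; see Foster et al. (2021). Part (c) is a truncated form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024), close to the marking bound of Huang and Cheng (2026). We include proofs.

**Lemma 1.** Fix $\pi,M,M'$, and write $g_h=g_h^{M,M'}(s_h,a_h)$ and $\Delta_\pi=\Delta_\pi(M,M')$.

(a) For $f$ with values in $[0,1]$, we have $\sqrt{\mathbb E_Pf}\le\sqrt{\mathbb E_Qf}+\sqrt2\,\mathrm{Hel}(P,Q)$. Hence $\mathbb E_Pf\le2\mathbb E_Qf+4\,\mathrm{Hel}^2(P,Q)$.

(b) If each event $\{\tau=h\}$ is determined by $(s_1,a_1,\dots,s_h)$, then $\mathbb E^\pi_M[g_\tau\mathbf 1\{\tau\le H\}]\le4\Delta_\pi$.

(c) $\Delta_\pi\le12\,\mathbb E_M^\pi\min\{1,\sum_hg_h\}$.

*Proof.* (a) Apply the $L^2$ triangle inequality to $\sqrt{fP}$ and $\sqrt{fQ}$.

(b) Let $X$ be the history through $a_\tau$, and let $Y=s_{\tau+1}$. If $\tau>H$, let $X$ be the whole trajectory and $Y$ a constant. The left side equals $\mathrm{Hel}^2(P_XP_{Y|X},P_XP'_{Y|X})$. By the triangle inequality, its square root is at most $\mathrm{Hel}(P_{XY},P'_{XY})+\mathrm{Hel}(P'_X,P_X)$. By data processing, this is at most $2\sqrt{\Delta_\pi}$.

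(c) Let $W_h=\prod_{i\le h}(1-g_i)$ and $W_0=1$. Let $\mathbb Q$ be the trajectory law of $\pi$ under the kernels $\sqrt{P^M_hP_h^{M'}}/(1-g_h)$, defined arbitrarily where $g_h=1$. The geometric mean of the densities of $(s_1,\dots,s_h,a_h)$ under $M$ and $M'$ is $W_{h-1}$ times its density under $\mathbb Q$. For the whole trajectory the factor is $W_H$, so $\Delta_\pi=\mathbb E_{\mathbb Q}(1-W_H)$.

Put $a=\mathbb E^\pi_M(1-W_H)=\sum_h\mathbb E_M^\pi(W_{h-1}-W_h)$, and define $a'$ in the same way under $M'$. By Cauchy–Schwarz,
$$\sqrt{aa'}\ge\sum_h\mathbb E_{\mathbb Q}\big[W_{h-1}(W_{h-1}-W_h)\big]\ge\tfrac12\mathbb E_{\mathbb Q}(1-W_H^2)\ge\tfrac12\Delta_\pi.$$
Part (a) gives $\sqrt{a'}\le\sqrt a+\sqrt{2\Delta_\pi}$. Thus $\Delta_\pi\le2a+2\sqrt{2a\Delta_\pi}$, which implies $\Delta_\pi\le(2+\sqrt2)^2a\le12a$. Finally, $1-W_H\le\min\{1,\sum_hg_h\}$. ∎
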